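\documentclass[11pt,a4paper]{scrartcl}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage{mathtools, amssymb, amsthm, bm}
\usepackage{hyperref}

\DeclareMathOperator{\CV}{CV}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Posteriori Error Bounds from Cross-validation for Kernel Methods on Random Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leave-one-out residuals are a standard tool for judging kernel approximations.
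Their theory usually rests on stability, which is hard to come by for interpolation.
We prove an error bound that needs no stability, no smoothness, and no a priori information on the error.
Let the nodes be independent and identically distributed, and multiply $k$ leave-one-out residuals by a safety factor that is computed from the nodes.
We show that these numbers obey the same one-sided Chernoff bounds as $k$ errors measured on a fresh validation set, although the approximation uses all the data.
This holds for every well-posed kernel method, every measurable function, and every bounded non-decreasing loss fixed in advance.
The safety factor cannot be replaced by a constant.
If the error level is read off from the residuals, an iterated logarithm enters the bound, and we show that it is necessary.

We apply the method to Mat\'ern kernels and inverse multiquadrics, with a non-atomic node distribution on a bounded domain.
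At each prescribed error level and for large samples, the distribution functions of the plain residuals and of the true error agree with high probability, up to a small additive term and a dilation independent of the function and the sample size.
For Gaussian kernels the same holds with a dilation polynomial in the sample size.
\end{abstract}

\section{Introduction}

In scattered data approximation one is given samples $\bm z=(x_i,f(x_i))_{i=1}^n$ of a function $f\colon\Omega\to\R$ and computes a reconstruction $R_h(\bm z)$, where $h$ stands for the method and its parameters.
We assume that the nodes are drawn independently from a probability measure $\rho$, and we write $\bm Z$ for the random sample.
One would like to know the size of the error
\begin{align*}
  \Delta(x)=|f(x)-R_h(\bm z)(x)|,
\end{align*}
for instance its quantiles with respect to $\rho$ or the \emph{risk functional} $\mathcal E(R_h(\bm z))=\int_\Omega\Delta^2\dd\rho$.
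What one can compute are the \emph{leave-one-out residuals} and the \emph{cross-validation score}
\begin{align*}
  e_i=f(x_i)-R_h(\bm z_{-i})(x_i),
  \qquad
  \CV(\bm z,h)=\frac1n\sum_{i=1}^n e_i^2,
\end{align*}
where $\bm z_{-i}$ omits the $i$-th sample.
For kernel methods all $e_i$ come from a single matrix inversion, cf.\ \cite{Dub83,Rip99}.
Minimizing their size is a common way to choose the shape parameter of a radial basis function, see the discussion in \cite{WS26}.

The basic theoretical question is whether small residuals imply a small error.
This cannot hold for every realization of the sample, in the spirit of the Bakushinski\u{\i} veto \cite{Bak84}.
Bartel and Hielscher \cite{BH22} therefore proposed pre-asymptotic bounds that hold with high probability.
Given a uniform error bound $C_1$, and a bound $C_2$ on the effect of a single sample, they bound the difference of score and risk by a term of order $C_1^2/\sqrt n+\sqrt n\,C_1C_2$.
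This improves on the trivial bound $C_1^2$ only if $C_2\lesssim C_1/\sqrt n$.
An interpolant, however, changes by the full residual $e_i$ when the node $x_i$ is removed.

Stability also underlies the bounds in \cite{KR99,BE02,AV22,Lei25,ZRM26}, and it enters the decomposition of the mean squared error in \cite{NUW25}.
The results of \cite{MS24} on generalized cross-validation for kernel ridge regression use assumptions on the distribution of the features instead.
The jackknife+ \cite{BCRT21} needs no assumptions, but its guarantee is an average over the sample, and for general algorithms it does not hold conditionally on the sample \cite{BB23}.
The scenario approach \cite{CG08} gives exact conditional bounds for solutions determined by a few samples, whereas an interpolant depends on all of them.

In this paper we prove a bound for every kernel method whose linear systems are well-posed.
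Fix $k\le n$.
Take the leading $k\times k$ block of the inverse system matrix, scale it to unit diagonal, and let $1/\Lambda$ be its smallest eigenvalue.
Then, for every measurable $f$ and all fixed $\tau\ge0$ and $\varepsilon\in[0,1]$,
\begin{align}\label{eq:intro}
  \Prob\Big\{2\Lambda\max_{i\le k}|e_i|\le\tau\ \text{ and }\ \rho\{\Delta>\tau\}\ge\varepsilon\Big\}\le(1-\varepsilon)^k.
\end{align}
The right-hand side is exactly the bound for $k$ fresh validation points.
It does not depend on $\tau$, so the inequality remains informative for the very small errors that occur with exact data.
The reason is a comparison of two overlapping samples: the one with the larger native norm has a node, missing from the other sample, at which its residual controls the error of the other reconstruction.
A theorem from extremal set theory turns this into \eqref{eq:intro}.

The paper is organized as follows.
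In Section~\ref{sec:bollobas} we recall the skew Bollob\'as inequality and derive a concentration inequality from it.
Section~\ref{sec:framework} contains the main result, Theorem~\ref{thm:main}, which extends \eqref{eq:intro} to bounded non-decreasing losses.
Corollary~\ref{cor:post} lets $\tau$ depend on the data at the cost of an iterated logarithm, and Theorem~\ref{thm:veto} shows that this cost is necessary.
Theorem~\ref{thm:plain} is a weaker bound without $\Lambda$.
In Section~\ref{sec:rbf} we bound $\Lambda$ for Mat\'ern, inverse multiquadric, and Gaussian kernels on bounded domains, and we obtain a two-sided comparison of residuals and errors in Theorem~\ref{thm:rbf}.

\section{The skew Bollob\'as inequality}\label{sec:bollobas}

Our tool is the following strengthening of a theorem of Bollob\'as, due to Frankl \cite{Fra82} and Kalai \cite{Kal84}.

\begin{theorem}\label{thm:skew}
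  Let $A_1,\dots,A_N$ and $B_1,\dots,B_N$ be finite sets with $|A_s|\le k$, $|B_s|\le b$, and $A_s\cap B_s=\emptyset$ for all $s$.
  If $A_s\cap B_t\ne\emptyset$ whenever $s<t$, then $N\le\binom{k+b}{k}$.
\end{theorem}

We use it to compare scores of points inside and outside a sample.

\begin{definition}\label{def:exchange}
  A \emph{score} is a pair of measurable functions $g_{\rm in}(x;x_1,\dots,x_{k-1})$ and $g_{\rm out}(x;x_1,\dots,x_k)$ with values in $[0,1]$, symmetric in the arguments after the semicolon.
  For finitely many points $(x_i)_{i\in F}$ and a $k$-subset $A\subset F$ we put
  \begin{align*}
    g(i,A)=\begin{cases}
      g_{\rm in}(x_i;x_{A\setminus\{i\}})&\text{if }i\in A,\\
      g_{\rm out}(x_i;x_A)&\text{if }i\in F\setminus A.
    \end{cases}
  \end{align*}
  The points have the \emph{exchange property} if the $k$-subsets of $F$ can be ordered so that, whenever $A$ precedes $A'$, some $i\in A\setminus A'$ satisfies $g(i,A)\le g(i,A')$.
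\end{definition}

In contrast to a bounded differences condition, only one index has to behave well, and it may depend on $A$ and $A'$.
A condition of similar form characterizes unique sink orientations of the cube \cite{SW01}.

\begin{theorem}\label{thm:abstract}
  Let $X_1,X_2,\dots$ be independent with law $\rho$, let $A_0=\{1,\dots,k\}$, and put $G=\int_\Omega g_{\rm out}(x;X_1,\dots,X_k)\dd\rho(x)$.
  For $m\ge1$ let $\gamma_m$ be the probability that $X_1,\dots,X_{k+m}$ do not have the exchange property.
  Then for $W\in[0,1]$
  \begin{align*}
    \E\Big\{\one_{\{G\le W\}}\prod_{i=1}^k g(i,A_0)\Big\}\le W^k+\gamma_m+3k^2m^{-1/3}.
  \end{align*}
\end{theorem}

\begin{proof}
  Let $F=\{1,\dots,k+m\}$ and $b=\lfloor mW+m^{2/3}\rfloor$.
  Let $U_i$, $i\in F$, be uniform on $[0,1]$ and independent of each other and of the points.
  For a $k$-subset $A$ put
  \begin{align*}
    B(A)=\{i\in F\setminus A:U_i\le g(i,A)\}.
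  \end{align*}
  We call $A$ \emph{accepted} if $U_i\le g(i,A)$ for all $i\in A$ and $|B(A)|\le b$.

  Assume that the exchange property holds, and let $A$ precede $A'$ with both accepted.
  The index $i\in A\setminus A'$ from Definition~\ref{def:exchange} satisfies $U_i\le g(i,A)\le g(i,A')$.
  Hence $i\in A\cap B(A')$, and by Theorem~\ref{thm:skew} at most $\binom{k+b}k$ sets are accepted.
  The exchange property is invariant under permutations of $F$, so all $k$-subsets play the same role and
  \begin{align*}
    \Prob\{A_0\text{ is accepted}\}
    &\le\gamma_m+\min\Big\{1,\binom{k+b}{k}\Big/\binom{k+m}{k}\Big\}
    \le\gamma_m+\min\Big\{1,\frac{k+b}{k+m}\Big\}^k\\
    &\le\gamma_m+W^k+k\big(m^{-1/3}+k/m\big).
  \end{align*}

  Given $X_1,\dots,X_k$, the two conditions for accepting $A_0$ are independent.
  The first has probability $\prod_{i\le k}g(i,A_0)$.
  The number $|B(A_0)|$ is binomial with parameters $m$ and $G$.
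  If $G\le W$, it exceeds $b$ with probability at most $m^{-1/3}$ by Chebyshev's inequality.
  So the expected value in question is at most $\Prob\{A_0\text{ is accepted}\}+m^{-1/3}$, which proves the claim.
\end{proof}

\section{General framework}\label{sec:framework}

In this section $(\Omega,\rho)$ is an arbitrary probability space and $f\colon\Omega\to\R$ is an arbitrary measurable function.
We proceed in three steps.
Lemma~\ref{lem:schur} eliminates the nodes that two samples have in common.
Lemma~\ref{lem:exchange} establishes the exchange property.
Theorem~\ref{thm:main} then follows from Section~\ref{sec:bollobas}.

A \emph{kernel method} $h=(K,\Pi,\mu)$ consists of a symmetric measurable kernel $K$, a space $\Pi$ with a finite basis of measurable functions $p_l$, and a number $\mu\ge0$.
With $\bm K=[K(x_i,x_j)]$, $\bm V=[p_l(x_i)]$, and $\bm f=[f(x_i)]$, its reconstruction is
\begin{align}\label{eq:system}
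  R_h(\bm z)=\sum_i c_iK(\cdot,x_i)+\sum_l a_lp_l,
  \qquad
  \begin{pmatrix}\bm K+\mu\bm I&\bm V\\ \bm V^{\mathsf T}&\bm 0\end{pmatrix}
  \begin{pmatrix}\bm c\\ \bm a\end{pmatrix}
  =\begin{pmatrix}\bm f\\ \bm 0\end{pmatrix}.
\end{align}
This covers interpolation with positive definite and conditionally positive definite kernels, smoothing splines, kernel ridge regression, and least squares ($K=0$, $\mu=1$).
We write $J(\bm z)=\bm f^{\mathsf T}\bm c$.
For interpolation this is the squared native seminorm of $R_h(\bm z)$.

\begin{definition}\label{def:safety}
  Let $1\le k\le n$.
  The method is \emph{well-posed for block size $k$} if the following holds almost surely.
  \begin{enumerate}[(i)]
    \item For any number of random nodes, $\bm K+\mu\bm I$ is positive definite on the null space of $\bm V^{\mathsf T}$.
    \item For $n-k$ random nodes, $\bm V$ has full column rank. This is void if $\Pi=\{0\}$.
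  \end{enumerate}
  In this case let $\bm Q$ be the block of the inverse of the matrix in \eqref{eq:system} that belongs to the nodes $x_1,\dots,x_k$.
  We define
  \begin{align*}
    \Lambda=1\Big/\lambda_{\min}\Big(\big[Q_{ij}/\sqrt{Q_{ii}Q_{jj}}\,\big]_{i,j=1}^k\Big)
  \end{align*}
  and call $2\Lambda$ the \emph{safety factor}.
\end{definition}

\begin{remark}
  \begin{enumerate}[(i)]
    \item The two conditions are the usual ones for the unique solvability of \eqref{eq:system} with at least $n-k$ nodes, cf.\ \cite[Chapter 8]{Wen05}.
    \item The number $\Lambda\ge1$ does not depend on $f$. It is finite by the next lemma, and $\Lambda=1$ for $k=1$.
    \item Noisy data are included: replace $\Omega$ by $\Omega\times\R$, put $f(x,y)=y$, and let $K$ and $\Pi$ ignore the second coordinate.
  \end{enumerate}
\end{remark}

For the next two lemmata we fix nodes indexed by disjoint finite sets $C$ and $F$, such that (i) of Definition~\ref{def:safety} holds on $C\cup F$ and (ii) holds on $C$.
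The sample with index set $S$ is denoted by $\bm z_S$.
For $A\subset F$ we regard $\R^A$ as a subspace of $\R^F$.

\begin{lemma}\label{lem:schur}
  Let $y_i=f(x_i)-R_h(\bm z_C)(x_i)$ for $i\in F$.
  There is a positive definite matrix $\bm\Gamma\in\R^{F\times F}$ such that the following holds for every $A\subset F$ and the sample $\bm z_{C\cup A}$.
  \begin{enumerate}[(i)]
    \item The block of the inverse system matrix belonging to $A$ is $\bm Q=\bm\Gamma_{AA}^{-1}$, and the coefficients belonging to $A$ are $\bm c^A=\bm Q\bm y_A$.
    \item The signed error at $x_i$, $i\in F\setminus A$, is $d_i^A=(\bm y-\bm\Gamma\bm c^A)_i$.
    \item $J(\bm z_{C\cup A})=J(\bm z_C)+(\bm c^A)^{\mathsf T}\bm\Gamma\bm c^A$.
    \item The leave-one-out residual at $x_i$, $i\in A$, is $e_i=c_i^A/Q_{ii}$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  These identities are classical, cf.\ \cite{Dub83,Rip99}.
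  Reorder the system matrix of $\bm z_{C\cup F}$ as
  \begin{align*}
    \begin{pmatrix}\bm M&\bm N\\ \bm N^{\mathsf T}&\bm K_{FF}+\mu\bm I\end{pmatrix},
    \qquad\text{and put}\qquad
    \bm\Gamma=\bm K_{FF}+\mu\bm I-\bm N^{\mathsf T}\bm M^{-1}\bm N,
  \end{align*}
  where $\bm M$ is the system matrix of $\bm z_C$.
  For $\bm 0\ne\bm v\in\R^F$ let $\tilde{\bm v}\in\R^{C\cup F}$ collect the entries of $(-\bm M^{-1}\bm N\bm v,\bm v)$ that belong to nodes.
  Then $\bm V^{\mathsf T}\tilde{\bm v}=\bm 0$ and $\bm v^{\mathsf T}\bm\Gamma\bm v=\tilde{\bm v}^{\mathsf T}(\bm K+\mu\bm I)\tilde{\bm v}>0$.

  In the system for $\bm z_{C\cup A}$, the first block row shows that the unknowns belonging to $\bm M$ equal $\bm M^{-1}((\bm f_C,\bm 0)-\bm N\bm c^A)$.
  Inserting this into the second block row, into $R_h$, and into $J$ gives (i), (ii), and (iii).
  Finally, (iv) is (i) with $(C\cup A)\setminus\{i\}$ in place of $C$ and $\{i\}$ in place of $A$ and $F$.
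\end{proof}

The following lemma is the heart of the argument.
Its second part is needed only in Section~\ref{sec:rbf}.

\begin{lemma}\label{lem:exchange}
  Let $A\ne A'$ be $k$-subsets of $F$ with $J(\bm z_{C\cup A})\ge J(\bm z_{C\cup A'})$.
  Let $e_i$ and $\Lambda$ belong to the sample $\bm z_{C\cup A}$ and the block $A$, and put $\Lambda_F=\sum_{i\in F}\Gamma_{ii}(\bm\Gamma^{-1})_{ii}$.
  Then $\Lambda\le\Lambda_F$, and
  \begin{enumerate}[(i)]
    \item there is an $i\in A\setminus A'$ with $|d_i^{A'}|\le2\Lambda|e_i|$,
    \item there is an $i\in A\setminus A'$ with $|e_i|\le2\Lambda_F|d_i^{A'}|$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Since $\bm Q=\bm\Gamma_{AA}^{-1}$, the number $\Lambda$ is the largest eigenvalue of $[\Gamma_{ij}\sqrt{Q_{ii}Q_{jj}}]_{i,j\in A}$.
  It is at most the trace, which is at most $\Lambda_F$ because $Q_{ii}\le(\bm\Gamma^{-1})_{ii}$.
  Likewise, $\Lambda_F$ bounds the largest eigenvalue of $[(\bm\Gamma^{-1})_{ij}\sqrt{\Gamma_{ii}\Gamma_{jj}}]_{i,j\in F}$.
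  In the semidefinite order we therefore have
  \begin{align}\label{eq:order}
    \bm\Gamma_{AA}\preceq\Lambda\diag(1/Q_{ii})
    \qquad\text{and}\qquad
    \bm\Gamma\succeq\Lambda_F^{-1}\diag(\Gamma_{ii}).
  \end{align}

  We equip $\R^F$ with the inner product $\langle\bm u,\bm v\rangle=\bm u^{\mathsf T}\bm\Gamma\bm v$.
  For every $S\subset F$, the vector $\bm c^S$ is the orthogonal projection of $\bm\Gamma^{-1}\bm y$ onto $\R^S$.
  Let $I=A\cap A'$ and $D=A\setminus A'$.
  Write $\bm c=\bm c^A$, let $\bm c_D$ be its restriction to $D$, and put
  \begin{align*}
    \bm u=\bm c^A-\bm c^I,\qquad \bm u'=\bm c^{A'}-\bm c^I.
  \end{align*}
  Both vectors are orthogonal to $\R^I$.
  By Pythagoras, Lemma~\ref{lem:schur}~(iii), and the assumption on $J$, we have $\|\bm u'\|\le\|\bm u\|$.
  As $\bm c_D-\bm u\in\R^I$, we also have $\|\bm u\|\le\|\bm c_D\|$.
  Thus
  \begin{align}\label{eq:two}
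    \|\bm u-\bm u'\|\le2\|\bm c_D\|.
  \end{align}
  Moreover, $y_i=(\bm\Gamma\bm c^A)_i$ for $i\in D$, so that
  \begin{align}\label{eq:d}
    d_i^{A'}=\big(\bm\Gamma(\bm u-\bm u')\big)_i\qquad\text{for }i\in D.
  \end{align}
  If $\bm c_D=\bm 0$, then $e_i=d_i^{A'}=0$ on $D$ and both claims hold.
  Assume now that $\bm c_D\ne\bm 0$.

  For (i) choose $\bm v\in\R^D$ with $|v_i|=|c_i|$ and $v_id_i^{A'}\ge0$ for $i\in D$.
  By \eqref{eq:order} and Lemma~\ref{lem:schur}~(iv), both $\|\bm v\|^2$ and $\|\bm c_D\|^2$ are at most $\Lambda\sum_{i\in D}|c_i||e_i|$.
  With \eqref{eq:d} and \eqref{eq:two} we obtain
  \begin{align*}
    \sum_{i\in D}|c_i||d_i^{A'}|
    =\langle\bm v,\bm u-\bm u'\rangle
    \le2\|\bm v\|\|\bm c_D\|
    \le2\Lambda\sum_{i\in D}|c_i||e_i|.
  \end{align*}
  The weights $|c_i|$ are not all zero, and (i) follows.

  For (ii) we use \eqref{eq:d}, the orthogonality to $\R^I$, and $\|\bm u'\|\le\|\bm u\|$ to get
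  \begin{align*}
    \sum_{i\in D}c_id_i^{A'}
    =\langle\bm c_D,\bm u-\bm u'\rangle
    =\langle\bm u,\bm u-\bm u'\rangle
    \ge\tfrac12\|\bm u-\bm u'\|^2.
  \end{align*}
  On $D$ the vector $\bm u-\bm u'$ agrees with $\bm c$, and $\Gamma_{ii}\ge1/Q_{ii}$.
  By \eqref{eq:order} the right-hand side is thus at least $(2\Lambda_F)^{-1}\sum_{i\in D}|c_i||e_i|$, which gives (ii).
\end{proof}

We now state the main result.
For $0\le\alpha<\beta\le1$ we write $\kl(\alpha,\beta)=\alpha\log\frac\alpha\beta+(1-\alpha)\log\frac{1-\alpha}{1-\beta}$.

\begin{theorem}\label{thm:main}
  Let $\bm Z=(X_i,f(X_i))_{i=1}^n$ with independent nodes of law $\rho$, and let the kernel method $h$ be well-posed for block size $k$.
  Put $\Delta=|f-R_h(\bm Z)|$ and $r_i=2\Lambda|e_i|$ for $1\le i\le k$.

  Then for every non-increasing $w\colon[0,\infty)\to[0,1]$ and every $W\in[0,1]$
  \begin{align}\label{eq:main}
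    \E\Big\{\one_{\{\int w(\Delta)\dd\rho\le W\}}\prod_{i=1}^kw(r_i)\Big\}\le W^k.
  \end{align}
  In particular, \eqref{eq:intro} holds, and for every non-decreasing loss $\ell\colon[0,\infty)\to[0,1]$ and $0\le\alpha<\beta\le1$
  \begin{align}\label{eq:chernoff}
    \Prob\Big\{\frac1k\sum_{i=1}^k\ell(r_i)\le\alpha\ \text{ and }\ \int_\Omega\ell(\Delta)\dd\rho\ge\beta\Big\}
    \le\exp\big(-k\kl(\alpha,\beta)\big).
  \end{align}
\end{theorem}

\begin{proof}
  We condition on the last $n-k$ nodes and use them as the set $C$.
  For further nodes indexed by $F$ and a $k$-subset $A\subset F$ put
  \begin{align*}
    g(i,A)=w(2\Lambda|e_i|)\quad\text{for }i\in A,
    \qquad
    g(i,A)=w(|d_i^A|)\quad\text{for }i\notin A,
  \end{align*}
  where $\Lambda$ and $e_i$ belong to $\bm z_{C\cup A}$ and the block $A$.
  This is a score in the sense of Definition~\ref{def:exchange}, with $G=\int w(\Delta)\dd\rho$.
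  Order the $k$-subsets by decreasing $J(\bm z_{C\cup A})$, breaking ties arbitrarily.
  By Lemma~\ref{lem:exchange}~(i) and the monotonicity of $w$, the exchange property holds almost surely.
  So $\gamma_m=0$ in Theorem~\ref{thm:abstract}.
  Letting $m\to\infty$ and integrating over the last $n-k$ nodes gives \eqref{eq:main}.

  The choice $w=\one_{[0,\tau]}$ and $W=1-\varepsilon$ gives \eqref{eq:intro}.
  For \eqref{eq:chernoff} take $w=1-\theta\ell$ and $W=1-\theta\beta$ with $\theta\in[0,1)$.
  By convexity $w\ge(1-\theta)^\ell$, so the probability is at most $(1-\theta\beta)^k(1-\theta)^{-k\alpha}$.
  The infimum over $\theta$ is $\exp(-k\kl(\alpha,\beta))$.
\end{proof}

\begin{remark}
  \begin{enumerate}[(i)]
    \item Inequality \eqref{eq:intro} is attained.
    Let $\rho$ be the Lebesgue measure on $[0,1]$, interpolate with $K(x,y)=\one_{\{x=y\}}$, and take $\tau=1/2$ and the indicator function $f$ of $[0,\varepsilon]$.
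    \item The number $2$ cannot be lowered, already for $n=k=1$.
    Let $K=1$, $\Pi=\{0\}$, $\mu>0$, and let $f=\pm1$ on two sets of measure $1/2$.
    Then always $\Lambda|e_1|=1$, and $\Delta=1+1/(1+\mu)$ on a set of measure $1/2$.
    \item Suppose that $K$ is positive semidefinite with $K(x,x)\le1$, $\Pi=\{0\}$, and $\mu>0$.
    Then $Q_{ii}\le1/\mu$ and $\bm\Gamma_{AA}\preceq(k+\mu)\bm I$, so $\Lambda\le1+k/\mu$.
    Interpolation is treated in Section~\ref{sec:rbf}.
  \end{enumerate}
\end{remark}

Two forms of the theorem are ready for use.

\begin{corollary}\label{cor:post}
  In the setting of Theorem~\ref{thm:main}, let $\delta\in(0,1)$ and $C_1>0$.
  Each of the following holds with probability at least $1-\delta$.
  \begin{enumerate}[(i)]
    \item The truncated error satisfies
    \begin{align*}
      \big\|\min\{\Delta,C_1\}\big\|_{L_2(\rho)}
      \le2\Lambda\Big(\frac1k\sum_{i=1}^ke_i^2\Big)^{1/2}
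      +\frac{C_1}{\sqrt k}\Big(1+\sqrt{\log(3\sqrt k/\delta)}\Big).
    \end{align*}
    \item If $r=2\Lambda\max_{i\le k}|e_i|$ is positive, then
    \begin{align}\label{eq:loglog}
      \rho\{\Delta>2r\}\le\frac{\log(1/\delta)+2\log(4+|\log_2r|)}{k}.
    \end{align}
  \end{enumerate}
\end{corollary}

\begin{proof}
  (i) Let $\ell(s)=\min\{s^2/C_1^2,1\}$ and $t=\log(3\sqrt k/\delta)$.
  Apply \eqref{eq:chernoff} with $\alpha=j^2/k$ and $\beta=(j+\sqrt t)^2/k$ for $j=0,\dots,\lceil\sqrt k\rceil$.
  For $\beta>1$ the event is empty.
  Since $\kl(\alpha,\beta)\ge(\sqrt\beta-\sqrt\alpha)^2$, the events have total probability at most $3\sqrt k\,\mathrm e^{-t}=\delta$.
  Outside of them, choose $j=\lceil(\sum_i\ell(r_i))^{1/2}\rceil$.

  (ii) Apply \eqref{eq:intro} with $\tau=2^j$ and $k\varepsilon=\log((3+|j|)^2/\delta)$ for all $j\in\mathbb Z$.
  The events have total probability at most $\delta\sum_j(3+|j|)^{-2}<\delta$.
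  Outside of them, choose $j=\lceil\log_2r\rceil$.
\end{proof}

If $C_1$ bounds the uniform error, as in \cite{BH22}, the left-hand side of (i) is the square root of the risk.
Part (ii) uses no information on $f$ besides the residuals.
For a fresh validation set, the iterated logarithm in \eqref{eq:loglog} would be absent.
We show next that it is needed here.
The construction realizes, within kernel interpolation, the binary search attack on random sampling from \cite{BY20}.

\begin{theorem}\label{thm:veto}
  Let $N>n\ge1$ be integers, $t\ge1$, and $\Theta=17tn$.
  Let $\rho$ be the Lebesgue measure on $[0,1)$.
  There are a strictly positive definite kernel and a step function $f$ such that interpolation at any $n$ distinct nodes satisfies, with $k=n$ and $r=2\Lambda\max_i|e_i|$,
  \begin{align*}
    \Lambda\le2,\qquad \Theta^{-3^{N+1}}\le r\le\frac1n,\qquad \rho\{\Delta>tr\}\ge1-\frac nN.
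  \end{align*}
\end{theorem}

\begin{proof}
  Split $[0,1)$ into cells $I_1,\dots,I_N$ of equal length.
  Put
  \begin{align*}
    \theta_l=\Theta^{3^{N-l}},\qquad
    f_j=\Theta^{-2\cdot3^N}\prod_{l<j}\theta_l^{-1},\qquad
    b_{jl}=-\theta_l^2f_j/f_l\quad(l<j),
  \end{align*}
  and let $f=f_j$ on $I_j$.
  For a large parameter $s$ we define a symmetric kernel by
  \begin{align*}
    K(x,y)=\begin{cases}
      s^j(\one_{\{x=y\}}+s^{-1/4})&\text{if }x,y\in I_j,\\
      s^lb_{jl}&\text{if }x\in I_j,\ y\in I_l,\ l<j.
    \end{cases}
  \end{align*}
  On $I_j\times I_l$ we have $s^{-(j+l)/2}K(x,y)=\one_{\{x=y\}}+E_{jl}$ with an $N\times N$ matrix $\bm E=s^{-1/4}\bm I+O(s^{-1/2})$.
  Hence $K$ is strictly positive definite for large $s$.
  As $s\to\infty$, we also get $\Lambda\to1$ and $s^jQ_{ii}\to1$ for $x_i\in I_j$.

  Let $n_l$ be the number of nodes in $I_l$.
  In the unknowns $s^jc_i$, $x_i\in I_j$, the interpolation system converges to a triangular system with unit diagonal.
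  So $s^jc_i\to a_j$, where
  \begin{align*}
    a_j=f_j-\sum_{l<j}b_{jl}n_la_l,
    \qquad\text{that is,}\qquad
    a_j=f_1\prod_{l<j}(\theta_l^{-1}+\theta_ln_l).
  \end{align*}
  The residuals $e_i=c_i/Q_{ii}$ at the nodes in $I_j$ converge to $a_j$, and so does the error at all other points of $I_j$.
  These quantities depend on the nodes only through the counts $n_l$.
  We can therefore fix $s$ such that, for all node sets, they lie in $[a_j/2,2a_j]$ and $\Lambda\le2$.

  Each factor $\theta_l^{-1}+\theta_ln_l$ lies in $[\theta_l^{-1},\theta_l^2]$.
  It equals $\theta_l^{-1}$ if $I_l$ is empty, and it is at least $\theta_l$ otherwise.
  Since $\theta_l=\Theta\prod_{l'>l}\theta_{l'}^2$, for $j>l$ we obtain $a_j\ge\Theta a_l$ if $I_l$ is occupied and $a_j\le a_l/\Theta$ if $I_l$ is empty.
  Let $a$ be the largest $a_l$ among the occupied cells.
  Then $a_j\ge\Theta a$ for every empty cell.
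  As $a\le r\le8a$, the error on the at least $N-n$ empty cells is at least $\Theta r/16>tr$.
  The bounds on $r$ follow from $\Theta^{-3^{N+1}}\le a\le\Theta^{-3^N}$.
\end{proof}

With $N=2n$ and $t=2$, the left-hand side of \eqref{eq:loglog} is at least $1/2$ almost surely, while $r\to0$ and $\log\log(1/r)=O(n)$.
So the iterated logarithm cannot be replaced by any term of order $o(\log\log(1/r))$.

\begin{remark}\label{rem:necessary}
  The safety factor cannot be replaced by a constant $t\ge1$ either.
  Let $n\ge3$ and let $\rho$ be the standard Gaussian measure on $\R^n$.
  Take $f(x)=x^{(n)}$, $K(x,y)=\sum_{l<n}x^{(l)}y^{(l)}$, $\Pi=\{0\}$, and $\mu>0$.
  The signed error is a centered Gaussian of variance at least one, so $\rho\{\Delta>1/2\}\ge1/2$ for every sample.

  As $\mu\to0$ we have $e_i\to\bm v^{\mathsf T}\bm f/v_i$, where $\bm v$ is a unit vector spanning the null space of $\bm K$.
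  With a random choice of sign, $\bm v$ is uniform on the sphere, and $\bm v^{\mathsf T}\bm f$ is an independent standard Gaussian.
  Since $\Prob\{|v_i|<a\}\le a\sqrt n$, we have $\min_i|v_i|\ge n^{-3/2}/2$ with probability at least $1/2$.
  For small $\mu$ it follows that
  \begin{align*}
    \Prob\big\{t\max_{i\le n}|e_i|\le1/2\big\}\ge\frac1{12\,t\,n^{3/2}}.
  \end{align*}
  For large $n$ this exceeds the bound $2^{-n}$ in \eqref{eq:intro} with $k=n$ and $\tau=\varepsilon=1/2$.
\end{remark}

Without the factor $\Lambda$, a bound of Markov type remains.
Its proof compares all pairs among $n+1$ samples, an idea used for the jackknife+ in \cite{BCRT21}.

\begin{theorem}\label{thm:plain}
  Let $h$ be well-posed for block size $1$.
  Then for every $\tau>0$
  \begin{align*}
    \E\Big\{\one_{\{\CV(\bm Z,h)\le\tau^2\}}\int_\Omega\min\{\Delta^2,n\tau^2\}\dd\rho\Big\}\le5\tau^2.
  \end{align*}
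\end{theorem}

\begin{proof}
  Let $\bm z'$ consist of $n+1$ samples, numbered so that $J(\bm z'_{-j})$ is non-decreasing in $j$, and let $e_j'$ be its leave-one-out residuals.
  For $i<j$ apply Lemma~\ref{lem:exchange}~(i) with $A=\{i\}$, $A'=\{j\}$, and the other $n-1$ indices as $C$.
  It shows that $|e_i'|$ is at most twice the absolute leave-one-out residual of $\bm z'_{-j}$ at $x_i$.
  Therefore
  \begin{align*}
    \sum_{i<j}(e_i')^2\le4n\CV(\bm z'_{-j},h).
  \end{align*}
  Using this for the largest $j$ with $\CV(\bm z'_{-j},h)\le\tau^2$, if there is one, we obtain
  \begin{align*}
    \sum_{j=1}^{n+1}\one_{\{\CV(\bm z'_{-j},h)\le\tau^2\}}\min\{(e_j')^2,n\tau^2\}\le5n\tau^2.
  \end{align*}
  The sum does not depend on the numbering.
  For random samples its mean is $n+1$ times the expected value in the assertion.
\end{proof}

\begin{remark}
  This gives a purely multiplicative guarantee for the parameter choice of \cite{Rip99} with the squared score.
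  Let $H$ be a finite set of methods that are well-posed for block size $1$, and let $h_{\CV}$ minimize $\CV(\bm Z,\cdot)$ on $H$.
  Assume that $\mathcal E^*=\min_{h\in H}\E\{\mathcal E(R_h(\bm Z_{-1}))\}$ is positive and finite.
  Recall from \cite{BH22} that $\E\{\CV(\bm Z,h)\}=\E\{\mathcal E(R_h(\bm Z_{-1}))\}$.
  Hence $\CV(\bm Z,h_{\CV})\le\tau^2:=2\mathcal E^*/\delta$ with probability at least $1-\delta/2$, for $\delta\in(0,1)$.
  Summing Theorem~\ref{thm:plain} over $H$ and using Markov's inequality, we get with probability at least $1-\delta$
  \begin{align*}
    \int_\Omega\min\big\{|f-R_{h_{\CV}}(\bm Z)|^2,\,n\mathcal E^*\big\}\dd\rho\le\frac{20|H|}{\delta^2}\,\mathcal E^*.
  \end{align*}
\end{remark}

\section{Application using radial basis functions}\label{sec:rbf}

Interpolation matrices of smooth radial basis functions become extremely ill-conditioned as $n$ grows.
We show that, for a fixed block size, the safety factor does not share this behavior.
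It stays bounded for Mat\'ern kernels and inverse multiquadrics, and it grows at most polynomially for Gaussians.

\subsection{Theory}

Let $\Omega\subset\R^d$ be bounded, $\Pi=\{0\}$, and $\mu=0$.
We consider kernels
\begin{align*}
  K(x,y)=\int_{\R^d}\mathrm e^{\mathrm i\,\omega\cdot(x-y)}\varphi(\omega)\dd\omega
\end{align*}
with an even, positive, integrable function $\varphi$.
We call $K$ \emph{moderate} if $\one_{\mathbb B}*\varphi\le C_\varphi\,\varphi$ for a constant $C_\varphi$, where $\mathbb B$ is the unit ball.
This holds if $\varphi\asymp(1+|\omega|)^{-s}$, as for Mat\'ern kernels.
It also holds for the inverse multiquadrics $(1+\eta^2|x-y|^2)^{-\beta}$ with $\beta,\eta>0$.
Their $\varphi$ is bounded below on compact sets and comparable to $|\omega|^{\beta-(d+1)/2}\mathrm e^{-|\omega|/\eta}$ for $|\omega|\ge1$, cf.\ \cite[Chapter 8]{Wen05}.
The Gaussian $\exp(-\eta^2|x-y|^2)$ is not moderate, and we treat it separately.

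For a finite set $X$, the \emph{power function} is
\begin{align*}
  \sigma_X(y)=\max\{u(y):\|u\|_K\le1,\ u|_X=0\},
\end{align*}
where $\|\cdot\|_K$ is the native space norm.
The maximum is attained in the span of the $K(\cdot,x')$ with $x'\in X\cup\{y\}$.
In the notation of Lemma~\ref{lem:schur} one has
\begin{align}\label{eq:power}
  \Gamma_{ii}=\sigma_C(x_i)^2
  \qquad\text{and}\qquad
  1/(\bm\Gamma^{-1})_{ii}=\sigma_{(C\cup F)\setminus\{i\}}(x_i)^2,
\end{align}
cf.\ \cite[Chapter 11]{Wen05}.
So we have to bound by how much one node can lower the power function.

\begin{lemma}\label{lem:power}
  Let $K$ be moderate or Gaussian.
  There is a $c>0$, depending only on $K$ and $\Omega$, such that for all finite $X\subset\Omega$ and all $x,y\in\Omega$
  \begin{align*}
    \sigma_{X\cup\{x\}}(y)\ge\begin{cases}
      c\,|x-y|\,\sigma_X(y)&\text{if $K$ is moderate},\\
      c\,(|X|+1)^{-1}|x-y|\,\sigma_X(y)&\text{if $K$ is Gaussian}.
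    \end{cases}
  \end{align*}
\end{lemma}

\begin{proof}
  We may assume $x\ne y$ and put $\nu=(y-x)/|y-x|$.
  Let $u$ attain $\sigma_X(y)$ and lie in the span described above.
  If $\chi(x)=0$ and $\chi(y)=|x-y|$, then $\chi u$ vanishes on $X\cup\{x\}$ and
  \begin{align*}
    |x-y|\,\sigma_X(y)\le\|\chi u\|_K\,\sigma_{X\cup\{x\}}(y).
  \end{align*}
  It remains to choose $\chi$ and to bound $\|\chi u\|_K$.

  Let $K$ be moderate.
  Writing $u(z)=\int\mathrm e^{\mathrm i\omega\cdot z}\hat u(\omega)\dd\omega$, we have $\|u\|_K^2=\int|\hat u|^2/\varphi$.
  Fix a real Schwartz function $\psi$ with $\psi(0)=1$ and $\hat\psi$ supported in $\mathbb B$, and put $\chi(z)=\nu\cdot(z-x)\,\psi(z-y)$.
  Then $|\hat\chi|\le C'\one_{\mathbb B}$, where $C'$ depends only on $\psi$ and the diameter of $\Omega$.
  By the Cauchy--Schwarz inequality
  \begin{align*}
    |\hat\chi*\hat u|^2
    \le C'^2\,(\one_{\mathbb B}*\varphi)\,\big(\one_{\mathbb B}*(|\hat u|^2/\varphi)\big)
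    \le C'^2C_\varphi\,\varphi\,\big(\one_{\mathbb B}*(|\hat u|^2/\varphi)\big).
  \end{align*}
  Dividing by $\varphi$ and integrating gives $\|\chi u\|_K^2\le C'^2C_\varphi\operatorname{vol}(\mathbb B)$.

  Now let $K$ be Gaussian, $\theta=2\eta^2$, and $\chi(z)=\nu\cdot(z-x)$.
  Multiplication by $\exp(\eta^2|z|^2)$ maps the native space isometrically onto that of the kernel $\exp(\theta\,z\cdot z')$, so we work in the latter space.
  There the monomials are orthogonal with $\|z^\alpha\|^2=\alpha!/\theta^{|\alpha|}$.
  Consequently, the adjoint of $\theta^{-1/2}\partial_\nu$ is multiplication by $\theta^{1/2}\,\nu\cdot z$, and finite sums $v$ of exponentials satisfy
  \begin{align}\label{eq:ccr}
    \theta\,\|(\nu\cdot z)\,v\|^2=\|v\|^2+\theta^{-1}\|\partial_\nu v\|^2.
  \end{align}
  The span of the functions $\exp(\theta\,z\cdot x')$, $x'\in X\cup\{y\}$, has dimension $N\le|X|+1$ and is invariant under $\theta^{-1/2}\partial_\nu$.
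  Let $S$ be the restriction of this operator to the span.
  Its eigenvalues are the real numbers $\theta^{1/2}\,\nu\cdot x'$, and \eqref{eq:ccr} gives $\|S^*v\|^2\le\|v\|^2+\|Sv\|^2$.
  Choose an orthonormal basis $v_1,\dots,v_N$ in which $S$ is upper triangular.
  For every $j<N$ we have
  \begin{align*}
    \sum_{i\le j<l}S_{il}^2=\sum_{i\le j}\big(\|S^*v_i\|^2-\|Sv_i\|^2\big)\le j.
  \end{align*}
  Summing over $j$ shows that the strictly upper triangular part of $S$ has Frobenius norm at most $N$.
  Thus $\|S\|\le N+\theta^{1/2}\sup_{z\in\Omega}|z|$.
  By \eqref{eq:ccr}, $\|\chi u\|_K$ is at most a constant times $|X|+1$.
\end{proof}

Suppose that the $M=|F|$ nodes in $F$ have mutual distances at least $q$.
Adding them one at a time in \eqref{eq:power}, we obtain for moderate kernels
\begin{align}\label{eq:lambda}
  \Lambda\le\Lambda_F\le M\,(cq)^{-2(M-1)}.
\end{align}
For Gaussians, $c$ is replaced by $c/|C\cup F|$.
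The positions of the nodes in $C$ play no role, and no separation is required of them.
Together with both parts of Lemma~\ref{lem:exchange}, this gives a two-sided comparison of the distribution functions
\begin{align*}
  \Psi(\tau)=\rho\{\Delta\le\tau\}
  \qquad\text{and}\qquad
  \Psi_{\CV}(\tau)=\frac1n\,\#\{i\le n:|e_i|\le\tau\}.
\end{align*}

\begin{theorem}\label{thm:rbf}
  Let $\rho$ be a non-atomic probability measure on a bounded set $\Omega\subset\R^d$, let $K$ be moderate, and let $\varepsilon,\delta\in(0,1)$.
  There are $T$ and $n_0$, depending only on $K$, $\rho$, $\varepsilon$, and $\delta$, with the following property.
  For all $n\ge n_0$, every measurable $f$, and every $\tau\ge0$, the interpolant satisfies with probability at least $1-\delta$
  \begin{align*}
    \Psi(\tau/T)-\varepsilon\le\Psi_{\CV}(\tau)\le\Psi(T\tau)+\varepsilon.
  \end{align*}
  For Gaussian $K$ the same holds with $T=n^p$, where $p$ depends only on $\varepsilon$ and $\delta$.
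\end{theorem}

\begin{proof}
  We choose $k$, $m$, and $q$ at the end.
  Let $M=k+m$, $n\ge4k/\varepsilon$, and $T\ge2M(cq)^{-2(M-1)}$.
  As before, we condition on the last $n-k$ nodes.
  We use the two scores
  \begin{align*}
    g(i,A)=\begin{cases}\one_{\{|e_i|\le\tau\}},&i\in A,\\ \one_{\{|d_i^A|\le T\tau\}},&i\notin A,\end{cases}
    \qquad\text{and}\qquad
    g(i,A)=\begin{cases}\one_{\{|e_i|>\tau\}},&i\in A,\\ \one_{\{|d_i^A|>\tau/T\}},&i\notin A.\end{cases}
  \end{align*}
  By Lemma~\ref{lem:exchange} and \eqref{eq:lambda}, any $M$ points with mutual distances at least $q$, and distinct from the conditioned nodes, have the exchange property for both scores.
  So $\gamma_m$ is at most the probability $\gamma$ that two of $M$ random points are closer than $q$.

  For the first score we have $G=\Psi(T\tau)$, and we put $\hat G=\Psi_{\CV}(\tau)$.
  For the second we have $G=1-\Psi(\tau/T)$, and we put $\hat G=1-\Psi_{\CV}(\tau)$.
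  In both cases we must show $\Prob\{\hat G>G+\varepsilon\}\le\delta/2$.

  Since $G$ is symmetric in all $n$ samples, averaging over the choice of the $k$ indices and applying Theorem~\ref{thm:abstract} gives
  \begin{align*}
    \E\Big\{\one_{\{G\le W\}}\binom{n\hat G}{k}\Big/\binom nk\Big\}
    =\E\Big\{\one_{\{G\le W\}}\prod_{i=1}^kg(i,A_0)\Big\}
    \le W^k+\gamma+3k^2m^{-1/3}.
  \end{align*}
  If $\hat G>G+\varepsilon$, then $G\le W$ and $\hat G\ge W+\varepsilon/2$ for some multiple $W\in(0,1]$ of $\varepsilon/2$.
  In that case the quotient of binomial coefficients is at least $(\hat G-k/n)^k\ge(W+\varepsilon/4)^k$.
  Summing over $W$ yields
  \begin{align*}
    \Prob\{\hat G>G+\varepsilon\}
    \le\frac2\varepsilon\Big(\Big(1+\frac\varepsilon4\Big)^{-k}+\Big(\frac2\varepsilon\Big)^k\big(3k^2m^{-1/3}+\gamma\big)\Big).
  \end{align*}
  We first choose $k$ and then $m$, in terms of $\varepsilon$ and $\delta$ only, so that this is at most $\delta/4$ for $\gamma=0$.
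  Since $\rho$ has no atoms, $\gamma\to0$ as $q\to0$.
  So we can fix $q$ such that the bound is at most $\delta/2$.

  For Gaussians, $c$ is replaced by $c/(n+m)$, and $T=n^{2M}$ is admissible for large $n$.
\end{proof}

\begin{remark}
  Let $H$ be a finite set of moderate kernels, for instance inverse multiquadrics with different shape parameters.
  Let $h_{\CV}$ minimize the $\alpha$-quantile of $|e_1|,\dots,|e_n|$, and fix $\tau$.
  Apply Theorem~\ref{thm:rbf} at the level $T\tau$ to every $h\in H$, with a common $T$ and $n_0$.
  Then the following holds with probability at least $1-|H|\delta$.
  If some kernel in $H$ has error at most $\tau$ on a set of measure $\alpha+\varepsilon$, then $h_{\CV}$ has error at most $T^2\tau$ on a set of measure at least $\alpha-\varepsilon$.
  The factor $T^2$ is independent of $n$, $f$, and $\tau$, and $f$ need not lie in any of the native spaces.
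\end{remark}

\subsection{Implementation}

The a priori estimate \eqref{eq:lambda} is crude, and so is the resulting constant $T$.
In practice one computes $\Lambda$.
Given a factorization of the matrix in \eqref{eq:system}, and $k$ and $\delta$ fixed in advance, the steps are as follows.
\begin{enumerate}[(i)]
  \item Solve the system for the first $k$ unit vectors to obtain $\bm Q$.
  \item Set $e_i=c_i/Q_{ii}$ for $i\le k$.
  \item Compute $\Lambda$ from Definition~\ref{def:safety}.
  \item Evaluate the bounds of Corollary~\ref{cor:post}.
\end{enumerate}
This takes $O(kn^2)$ operations, and no sample is withheld from the reconstruction.
If $L$ combinations of method and block size are tried, replacing $\delta$ by $\delta/L$ makes the bound valid for whichever one is selected.

\section{Conclusion}

We have shown that, for independent and identically distributed nodes, $k$ leave-one-out residuals times a computable safety factor bound the error of a well-posed kernel method as well as $k$ fresh validation points do, in the sense of one-sided Chernoff bounds for a fixed bounded non-decreasing loss.
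The proof replaces stability by an exchange property, which every such method has because it is an orthogonal projection.
Reading the error level off the data costs an iterated logarithm, and neither this term nor the safety factor can be dropped.

For moderate kernels on bounded domains, the plain residuals determine the distribution function of the error at each prescribed level, up to a constant dilation and a small additive term.
For Gaussians we obtain a polynomial dilation.
Our bounds concern quantiles and truncated losses.
Some restriction of this kind is unavoidable for arbitrary $f$, since a change of $f$ on a set of measure much smaller than $1/n$ is usually not seen in the data.
We do not know whether the inequality $\Psi_{\CV}(\tau)\le\Psi(T\tau)+\varepsilon$ of Theorem~\ref{thm:rbf} holds for all kernels with $T$ depending only on $\varepsilon$ and $\delta$.

\begin{thebibliography}{99}
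\bibitem{AV22} B.~Avelin and L.~Viitasaari. Concentration inequalities for leave-one-out cross-validation. arXiv:2211.02478.
\bibitem{Bak84} A.~B.~Bakushinski\u{\i}. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. \emph{USSR Comput. Math. Math. Phys.}, 24(4):181--182, 1984.
\bibitem{BCRT21} R.~F.~Barber, E.~J.~Cand\`es, A.~Ramdas, and R.~J.~Tibshirani. Predictive inference with the jackknife+. \emph{Ann. Statist.}, 49(1):486--507, 2021.
\bibitem{BH22} F.~Bartel and R.~Hielscher. Concentration inequalities for cross-validation in scattered data approximation. \emph{J. Approx. Theory}, 277, 2022. arXiv:2105.13790.
\bibitem{BY20} O.~Ben-Eliezer and E.~Yogev. The adversarial robustness of sampling. In \emph{Proc. PODS}, 2020.
\bibitem{BB23} M.~Bian and R.~F.~Barber. Training-conditional coverage for distribution-free predictive inference. \emph{Electron. J. Stat.}, 17(2), 2023.
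\bibitem{BE02} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.}, 2:499--526, 2002.
\bibitem{CG08} M.~C.~Campi and S.~Garatti. The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM J. Optim.}, 19(3):1211--1230, 2008.
\bibitem{Dub83} O.~Dubrule. Cross validation of kriging in a unique neighborhood. \emph{Math. Geol.}, 15(6):687--699, 1983.
\bibitem{Fra82} P.~Frankl. An extremal problem for two families of sets. \emph{European J. Combin.}, 3:125--127, 1982.
\bibitem{Kal84} G.~Kalai. Intersection patterns of convex sets. \emph{Israel J. Math.}, 48:161--174, 1984.
\bibitem{KR99} M.~Kearns and D.~Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. \emph{Neural Comput.}, 11(6):1427--1453, 1999.
\bibitem{Lei25} J.~Lei. A modern theory of cross-validation through the lens of stability. arXiv:2505.23592.
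\bibitem{MS24} T.~Misiakiewicz and B.~Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.
\bibitem{NUW25} I.~Nachum, R.~Urbanke, and T.~Weinberger. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.
\bibitem{Rip99} S.~Rippa. An algorithm for selecting a good value for the parameter $c$ in radial basis function interpolation. \emph{Adv. Comput. Math.}, 11:193--210, 1999.
\bibitem{SW01} T.~Szab\'o and E.~Welzl. Unique sink orientations of cubes. In \emph{Proc. FOCS}, 2001.
\bibitem{Wen05} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\bibitem{WS26} T.~Wenzel and G.~Santin. On the optimal shape parameter for kernel methods: sharp direct and inverse statements. arXiv:2601.14070.
\bibitem{ZRM26} H.~Zou, K.~Rahnama Rad, and A.~Maleki. A stability theory of cross-validation: bias and variance in high dimensions. arXiv:2612.22189.
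\end{thebibliography}

\end{document}
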